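# Polynomials Are Worst-Case Optimal Softmax Steers for Bounded Prior Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

LM-Steer changes the style of a language model by linearly transforming its output word embeddings. Its supporting theorem treats a style as the initial distribution of a hidden Markov model (HMM) and replaces the softmax by a linear output layer. We determine the worst-case cost of restoring the softmax.

Suppose that each of $K$ styles reweights the $n$ initial states by factors in $[1,\kappa]$, and that next-word log-odds must be correct to within $\varepsilon<\ln\kappa$ on every prompt. For fixed $\kappa$, fixed $\varepsilon$ and a fixed, sufficiently large vocabulary, the necessary and sufficient embedding width is $\Theta(\min\{K,n^D\})$. Here $D$ is exactly the least degree of a polynomial within $\varepsilon/2$ of the logarithm on $[1,\kappa]$. The same law governs the number of basic steers needed for compositional control, at any width.

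For weak steers and KL tolerances in explicit windows, we also find the exact exponent on sampled text, with a vocabulary of size $n$. All our hard examples satisfy LM-Steer's structural assumption, and a linear output layer steers them exactly at width $n$.

## 1 Introduction

A language model (LM) maps a prompt $x$ to a context vector $\mathbf c(x)\in\mathbb R^d$ and scores each word $v$ against an output embedding $\mathbf e_v$. LM-Steer (Han et al., 2024) freezes both and learns one matrix $W$ per style:

$$Q_W(v\mid x)\ \propto\ \exp\big(\mathbf c(x)^\top(I+W)\mathbf e_v\big).\tag{1}$$

Further styles are obtained by scaling and adding learned matrices.

Han et al. motivate this design with a theorem. Under a structural assumption on an HMM, changing the style part of its initial distribution amounts to a linear map on the embeddings. One context function then serves a continuum of styles with no extra dimensions. The theorem takes word probabilities to be linear in the embeddings, whereas the method uses (1). We ask how much of the conclusion can hold for (1), allowing approximation and the best possible context function.

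The answer depends on a single approximation problem. Reweighting a prior adds the logarithm of a linear form to each logit. Replacing that logarithm by a polynomial gives a steerable model. We prove that, in the worst case, no other construction does substantially better.

- **The exponent is exact.** For fixed strength, accuracy and sufficiently large vocabulary, accuracy on all prompts costs width $\Theta(\min\{K,n^D\})$. We identify every accuracy at which $D$ jumps.
- **Composition has the same cost.** In that setting, a dictionary of steers to be scaled and added needs the same order of size, however wide the model is.
- **The cost persists on sampled text.** For weak steers and sequence-level KL tolerances in explicit windows, polynomial steers are optimal up to logarithmic factors when the vocabulary has size $n$.
- **Strong steers are superpolynomially expensive.** With $n$ words and reweighting factors up to $n$, total variation error $1/200$ on every prompt can require width $\exp(\Omega(\sqrt n))$.

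## 2 Related Work

**Control of Language Models.** Besides their HMM theorem, Han et al. (2024) realize any two finite-length distributions by opposite steers, using a linear output layer and a width exponential in the length. Additive composition of LM-Steers is a baseline in Radevski et al. (2026). Park et al. (2026) study the geometry of softmax steering, and Taimeskhanov et al. (2026) study steering strength. We know of no earlier published lower bound on the width or dictionary size needed to realize prior shifts.

**Limits of Embedding Width.** The softmax bottleneck (Yang et al., 2018) bounds the width of a single LM from below by the rank of its log-probability matrix. Related bounds appear in Borenstein et al. (2024) and Zucchet et al. (2026). Bounds of this kind cannot exceed the vocabulary size. Ours do, because the styles must share a context vector. Garg et al. (2026) bound how many sparse features can be stored and read linearly. Our style-by-prompt matrix is analogous to the extended logit matrix of Golowich et al. (2025).

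**Approximate Rank.** Expanding a polynomial to obtain a low-rank approximation is standard; see Alman and Song (2023) for attention. Razborov (2003) and Klivans and Sherstov (2010) established the $\exp(\Omega(\sqrt n))$ barrier for disjointness and disjunctions. Our all-prompt lower bounds use the pattern matrix method of Sherstov (2011), and Lemma 2(i) is the real-valued form of his Theorem 1.4. Moment-matching measures for the logarithm come from entropy estimation (Wu and Yang, 2016). Our KL bound uses hypercontractivity as in the level-$k$ inequalities (O'Donnell, 2014). Malykhin (2024) proves related width bounds for lacunary systems. What we add are the HMM constructions, reductions that preserve the exact accuracy threshold and the number of styles, and matching bounds in sequence-level KL.

## 3 Polynomial Steers: Reweighting a Prior Through the Softmax

Consider an HMM with $n$ states, $V$ words, positive emission probabilities and a positive base prior $\pi$. Let $L_s(x)$ be the probability that the text begins with $x$ when the initial state is $s$.

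A **style of strength $\kappa$** is a vector $r\in[1,\kappa]^n$. Its text distribution $P_r$ uses the prior proportional to $r_s\pi_s$. The all-ones style gives the base distribution $P_{\mathbf 1}$.

A **steering system** for a set of styles consists of an arbitrary function $\mathbf c$, embeddings $\mathbf e_v\in\mathbb R^d$ and a matrix $W_r$ for each style. We write $Q_r=Q_{W_r}$. The system has **width** $d$ and **dictionary size** $b=\dim\operatorname{span}\{W_r\}$. Thus $b$ is the least number of basic steers whose linear combinations include every $W_r$.

Let $u_r(x)$ be the posterior mean of the weight of the initial state:

$$u_r(x)=\sum_s r_s\,\frac{\pi_sL_s(x)}{P_{\mathbf 1}(x)}\ \in[1,\kappa].$$

Bayes' rule gives

$$P_r(x)=P_{\mathbf 1}(x)\frac{u_r(x)}{u_r(\varnothing)},\qquad P_r(v\mid x)\ \propto\ P_{\mathbf 1}(v\mid x)\,u_r(xv).\tag{2}$$

A **polynomial steer** uses a polynomial $p$ in place of the logarithm:

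$$Q_r(v\mid x)\ \propto\ P_{\mathbf 1}(v\mid x)\exp p\big(u_r(xv)\big).\tag{3}$$

Since $u_r$ is linear in $r$, these logits are polynomials in $r$. Their coefficients can be stored in the context vector, and their monomials in a diagonal steer.

**Theorem 1 (Informal).** *Fix the strength, the log-odds accuracy required on all prompts, and a sufficiently large vocabulary. In the worst case over HMMs and style sets, polynomial steers have optimal width and dictionary size up to constant factors.*

Appendix A gives the formal statements, and Appendices B–E prove them.

## 4 The Cost of Steering Generation

### 4.1 Accuracy on All Prompts

**Setting:** A system is **$\varepsilon$-accurate** if, for all its styles $r$, all prompts $x$ and all words $v,v'$,

$$\left|\ln\frac{Q_r(v\mid x)}{Q_r(v'\mid x)}-\ln\frac{P_r(v\mid x)}{P_r(v'\mid x)}\right|\le\varepsilon .$$

Define

$$E_j=\min_{\deg p\le j}\ \max_{1\le u\le\kappa}|p(u)-\ln u|,\qquad D(\kappa,\varepsilon)=\min\{j:2E_j\le\varepsilon\}.$$

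**Baselines:** Any one style can be represented exactly at softmax width $V$. On our hard examples, a linear output layer represents all styles together at width $n$ (Appendix F).

**Results and Analysis:** For fixed $\kappa$, fixed $\varepsilon<\ln\kappa$ and fixed large $V$, the worst-case width for $K$ styles is $\Theta(\min\{K,n^{D(\kappa,\varepsilon)}\})$ (Theorem 2). Until $K$ reaches order $n^D$, storing separate logits for each style is therefore optimal up to a constant. Beyond that point, width $O(n^D)$ serves all styles.

The estimates in Appendix B give the following examples.

| Strength $\kappa$ | Accuracy $\varepsilon$ | Worst-case width for all styles |
|---|---|---|
| 2 | 0.2 | $\Theta(n)$ |
| 2 | 0.02 | $\Theta(n^2)$ |
| 2 | 0.002 | $\Theta(n^3)$ |
| 100 | 0.01 | $\Omega(n^{13})$ |

### 4.2 Accuracy on Sampled Text

**Setting:** Steers are trained by maximum likelihood, so errors on rare prompts may go unpunished. Let $\mathrm{KL}_L(r)$ be the divergence $\mathrm{KL}(P_r\Vert Q_r)$ between the laws of the first $L$ words. We require $\mathrm{KL}_L(r)\le\delta$ for every style and length.

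**Results and Analysis:** Let $\kappa=1+\sigma\le2$ and $V=n$. Fix $D\ge1$, $\sigma$ and $\delta$ with

$$\sigma^{2D+2}\ \le\ \delta\ \le\ \frac{(\sigma/50)^{2D}}{10^6D}.\tag{4}$$

This window is nonempty for small $\sigma$. Within it, the worst-case width is $Vn^D$ and the worst-case dictionary size is $n^D$, each up to a factor $O(\log^Dn)$ (Theorem 3). In particular, the factor $V$ in our construction is needed here.

For any fixed $\kappa>1$, the same theorem shows that the exponent of $n$ is $\Theta(\log(1/\delta))$ as $\delta\to0$. The hard example is simple: each state writes words uniformly at random, except that it almost never uses one particular word.

### 4.3 Strong Steers

**Setting:** We take $V=n$ large, let $\kappa$ grow, and allow total variation error $1/200$ in each next-word distribution.

**Results:** The worst-case width for all styles is $n^{\Theta(\sqrt\kappa)}$ when $2\le\kappa\le\sqrt n$. At $\kappa=n$, it lies between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt n\log n))$ (Theorem 4).

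## 5 One Matrix Connects Width with Compositional Control

Fix two words $v,v'$ and arrange their steered log-odds by style and prompt:

$$A(r,x)=\mathbf c(x)^\top(I+W_r)(\mathbf e_v-\mathbf e_{v'}).$$

This matrix factors through $\mathbb R^d$. Its rows are also linear in $I+W_r$, which ranges over a space of dimension at most $b+1$. Hence

$$\operatorname{rank}A\le\min\{d,b+1\}.\tag{5}$$

This is why our lower bounds apply to both resources. With a linear output layer, one basic steer per state suffices on our examples. With a softmax, in the setting of Theorem 2, $n$ basic steers cannot cover all styles once $D\ge2$ and $n$ is large, at any width.

The width bounds use only linearity in $\mathbf c(x)$. They therefore remain valid if every style receives an entirely new output embedding matrix.

## 6 Conclusions

Linear steers of softmax models can approximate all bounded prior shifts of any HMM with positive emissions. For fixed strength, accuracy and large enough vocabulary, the worst-case cost on all prompts has an exact exponent, given by polynomial approximation of the logarithm. The linear-output theorem behind LM-Steer thus cannot be extended to the softmax at comparable width, even under its own structural assumption.

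## Limitations

Our lower bounds are worst-case statements about many styles sharing one model. They make no prediction about a few styles on natural text, and their constants are not optimized.

The prompts in Theorems 2(b) and 4(b) are polynomially long and atypical. Theorem 3 uses sampled text, but determines the exact exponent only within the windows (4). We do not determine the cost of strong steers on sampled text.

The upper bounds concern representation. They do not show that pre-training finds the required context vectors.

## A Formal Statements

All HMMs have positive emissions and a positive base prior. A **unigram mixture** is an HMM with identity transition matrix and uniform base prior. Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 2 (All prompts).** *Fix $\kappa>1$ and $0<\varepsilon<\ln\kappa$, and let $D=D(\kappa,\varepsilon)$.*

*(a) For every HMM and every set of $K\le\infty$ styles of strength $\kappa$, there is an $\varepsilon$-accurate system with $d\le VN$ and $b\le N$, where $N=\min\{K+1,\binom{n+D}{D}\}$.*

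*(b) There are $V_0,n_0,c_0>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. For all $V\ge V_0$, $n\ge n_0$ and $K\ge1$, some unigram mixture has a set of at most $K$ styles of strength $\kappa$ for which every $\varepsilon$-accurate system satisfies*

$$\min\{d,b+1\}\ge c_0\min\{K,n^D\}.$$

*This holds even if accuracy is required only on prompts of length $O(n^4\log n)$.*

**Theorem 3 (Sampled text).** *Let $D\ge1$ be an integer.*

*(a) Suppose $\kappa>1$ and $2(\kappa-1)q^D\le1$. Every HMM has a system for all styles of strength $\kappa$ with $d\le V\binom{n+D}{D}$, $b\le\binom{n+D}{D}$ and*

$$\mathrm{KL}_L(r)\le\kappa(\kappa-1)^2q^{2D}\quad\text{for all }r,L.$$

*If $\kappa=1+\sigma\le2$, the hypothesis holds and this bound is at most $\sigma^{2D+2}$.*

*(b) Let $0<\sigma\le1$, $\gamma=(\sigma/50)^D$, $n\ge9D$ and $L=\lceil n\ln(2n)\rceil+n$. There is a unigram mixture with $n$ states and $n$ words such that every system with $\mathrm{KL}_L(r)\le\gamma^2/(10^6D)$ for all $r\in\{1,1+\sigma\}^n$ satisfies*

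$$\min\{d,n(b+1)\}\ \ge\ \frac{\gamma^2\binom n{D+1}}{1000\,D\,\ln^D(8R/\gamma)},\qquad R=\min\{d,b+1\}.$$

*For fixed $\sigma$ and $D$, it follows that $d=\Omega(n^{D+1}/\log^Dn)$ and $b=\Omega(n^D/\log^Dn)$.*

**Theorem 4 (Strong steers).** *Let $\kappa\ge2$ and $n\ge8$. Require total variation error at most $1/200$ in the next-word distribution, for all prompts and all styles of strength $\kappa$.*

*(a) Width $V(n+1)^{3(\sqrt\kappa+1)}$ suffices for every HMM.*

*(b) Let $k=\lfloor\min\{\kappa-1,n/8\}\rfloor$ and $V\ge6k+3$. For some unigram mixture, every such system satisfies*

$$\min\{d,b+1\}\ge\frac1{14400}\left\lfloor\frac n{4k}\right\rfloor^{\sqrt{k/13}}.$$

On Boolean cubes, expectations and function norms use the uniform measure. We write $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ and $\hat f(S)=\mathbb E[f\chi_S]$.

## B Proofs of the Upper Bounds

We first construct the steers and then choose the polynomial.

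**Lemma 1.** *For any polynomial $p$ of degree at most $D$ and any set of $K$ styles, (3) is realized by diagonal steers with $d\le VN$ and $b\le N$, where $N=\min\{K+1,\binom{n+D}D\}$. The unsteered model is exactly $P_{\mathbf 1}$.*

*Proof.* Restrict the polynomials in $r$ of degree at most $D$ to the given styles together with $\mathbf 1$. The resulting space has dimension at most $N$. It has a basis $(f_i)$ with $f_i(\mathbf 1)=1$: take the constant $1$ and the functions $1+g$, where $g$ runs through a basis of the subspace vanishing at $\mathbf 1$. Expand

$$\ln P_{\mathbf 1}(v\mid x)+p(u_r(xv))=\sum_ic_{v,i}(x)f_i(r).$$

Let $\mathbf c(x)=(c_{v,i}(x))_{v,i}$, and let $\mathbf e_v$ be the indicator of the coordinates $(v,\cdot)$. Let $I+W_r$ be diagonal with entry $f_i(r)$ at $(v,i)$. Then (1) equals (3).

The diagonal entries do not depend on $v$, so $b\le N$. Finally, $W_{\mathbf 1}=0$ and $u_{\mathbf 1}\equiv1$, so the unsteered model is $P_{\mathbf 1}$. ∎

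Write $h=p-\ln$. Equations (2) and (3) give

$$Q_r(v\mid x)\propto P_r(v\mid x)\,e^{h(u_r(xv))}.\tag{6}$$

**Proof of Theorem 2(a).** Choose $p$ with $|h|\le E_D$ on $[1,\kappa]$. By (6), every log-odds error is at most $2E_D\le\varepsilon$. ∎

**The size of the exponent.** Substitute

$$u=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\phi=\frac{(\sqrt\kappa+1)^2}{4}\,|1+qe^{\mathrm i\phi}|^2.$$

Then $\ln u=\text{const}+2\sum_{i\ge1}(-1)^{i+1}q^i\cos(i\phi)/i$, and therefore

$$\frac{q^{j+1}}{j+1}\le E_j\le(\sqrt\kappa+1)\frac{q^{j+1}}{j+1}.\tag{7}$$

The upper bound comes from truncating the series. For the lower bound, subtracting a polynomial of degree $j$ leaves the $(j+1)$-st cosine coefficient unchanged. That coefficient has magnitude at most twice the maximum error. Together with $2E_0=\ln\kappa$, (7) gives the table in Section 4.1.

**Proof of Theorem 4(a).** Take $D=\lfloor3(\sqrt\kappa+1)\rfloor$. Since $q\le e^{-2/(\sqrt\kappa+1)}$, (7) gives $2E_D\le2e^{-6}/3<1/200$. Log-odds error at most $\varepsilon$ implies $Q\ge e^{-\varepsilon}P$ pointwise, and hence total variation error at most $\varepsilon$. Apply Lemma 1 and $\binom{n+D}D\le(n+1)^D$. ∎

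**Proof of Theorem 3(a).** We approximate the derivative of the logarithm, which keeps errors from accumulating with length. Let $T_D$ be the Chebyshev polynomial and set

$$\rho(u)=T_D\!\left(\frac{\kappa+1-2u}{\kappa-1}\right)\Big/\,T_D\!\left(\frac{\kappa+1}{\kappa-1}\right).$$

Since $\rho(0)=1$, there is a polynomial $p$ of degree $D$ with $p'(u)=(1-\rho(u))/u$. The denominator of $\rho$ equals $(q^D+q^{-D})/2$. Thus $|h'(u)|=|\rho(u)|/u\le2q^D$ on $[1,\kappa]$.

Fix $x$, draw $v\sim P_r(\cdot\mid x)$, and put $Z=h(u_r(xv))-h(u_r(x))$. The hypothesis gives $|Z|\le1$. By (6), the next-word divergence is

$$\ln\mathbb Ee^Z-\mathbb EZ\ \le\ \mathbb E[e^Z-1-Z]\ \le\ \mathbb EZ^2\ \le\ 4q^{2D}\,\mathbb E\big(u_r(xv)-u_r(x)\big)^2.$$

By (2), $P_r\le\kappa P_{\mathbf 1}$, and $U_t=u_r(x_1\cdots x_t)$ is a martingale under $P_{\mathbf 1}$ with values in $[1,\kappa]$. The chain rule yields

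$$\mathrm{KL}_L(r)\le4\kappa q^{2D}\sum_{t<L}\mathbb E_{P_{\mathbf 1}}(U_{t+1}-U_t)^2=4\kappa q^{2D}\operatorname{Var}_{P_{\mathbf 1}}(U_L)\le\kappa(\kappa-1)^2q^{2D}.$$

The last assertion follows from $q=\sigma/(\sqrt\kappa+1)^2\le\sigma/4$. ∎

## C Proof of Theorem 2(b)

We prove a rank bound that survives restriction to $K$ rows. We then embed its matrix in a unigram mixture, losing an arbitrarily small amount of accuracy.

### C.1 A rank bound with few rows

Index rows by $y\in\{0,1\}^{\ell\times m}$ and columns by $\xi=(t,w)\in[m]^\ell\times\{0,1\}^\ell$. Define $z(y,\xi)\in\{0,1\}^\ell$ by $z_j=y_{j,t_j}\oplus w_j$.

**Lemma 2.** *Let $\eta,\gamma,M>0$. Suppose $g:\{0,1\}^\ell\to\mathbb R$ has uniform distance at least $\eta+\gamma$ from every polynomial of degree less than $D$. Call a matrix $A$ admissible if $|A(y,\xi)-g(z(y,\xi))|\le\eta$ and $|A(y,\xi)|\le M$ in every entry.*

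*(i) Every admissible matrix on all rows has rank at least $(\gamma/M)^2m^D$.*

*(ii) For each $K$, there is a list of $K$ rows on which every admissible matrix has rank at least $\frac12\,4^{-\ell}(\gamma/M)^4\min\{K,m^D\}$.*

*Proof.* Linear programming duality gives $\psi:\{0,1\}^\ell\to\mathbb R$ with

$$\mathbb E|\psi|=1,\qquad \mathbb E[\psi g]\ge\eta+\gamma,\qquad \hat\psi(S)=0\ \text{ for }|S|<D.$$

Put $\Psi(y,\xi)=\psi(z(y,\xi))$. For each fixed $y$, the string $z(y,\xi)$ is uniform. Thus every row of an admissible matrix satisfies

$$\mathbb E_\xi[A(y,\xi)\Psi(y,\xi)]\ge\gamma.\tag{8}$$

Let $\|\cdot\|_{(p)}$ denote the Schatten $p$-norm of a matrix divided by the square root of its number of entries. Then $\|A\|_{(2)}\le M$.

For a function $f(t,w)$, let $\hat f_t(S)=\mathbb E_w[f(t,w)\chi_S(w)]$. We have

$$\mathbb E_\xi[\Psi(y,\xi)f(\xi)]=\sum_S\hat\psi(S)\,\mathbb E_t\Big[\hat f_t(S)\prod_{j\in S}(-1)^{y_{j,t_j}}\Big].$$

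Distinct pairs $(S,t|_S)$ give distinct characters of $y$. By Parseval, Jensen and $|\hat\psi(S)|\le1$, the mean square of this function is at most

$$\sum_{|S|\ge D}m^{-|S|}\,\mathbb E_t\hat f_t(S)^2\le m^{-D}\,\mathbb Ef^2.$$

Hence $\|\Psi\|_{(\infty)}^2\le m^{-D}$. By (8),

$$\gamma\le\|A\|_{(1)}\|\Psi\|_{(\infty)}\le M\sqrt{\operatorname{rank}A}\;m^{-D/2},$$

which proves (i).

For (ii), put $\Gamma(y,y')=\mathbb E_\xi[\Psi(y,\xi)\Psi(y',\xi)]$. Then $\Gamma(y,y)=\mathbb E\psi^2\le2^\ell$, and

$$\mathbb E_{y,y'}\Gamma(y,y')^2=\|\Psi\|_{(4)}^4\le\|\Psi\|_{(\infty)}^2\|\Psi\|_{(2)}^2\le2^\ell m^{-D}.$$

Draw $K$ independent uniform rows $y_1,\dots,y_K$, forming a matrix $\Psi_K$. The quantity $\|\Psi_K\|_{(4)}^4=K^{-2}\sum_{i,j}\Gamma(y_i,y_j)^2$ has expectation at most $4^\ell/K+2^\ell m^{-D}$. Fix a draw for which it is at most this bound. For every admissible $A$ on these rows, (8) and Hölder's inequality give

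$$\gamma^4\le\|A\|_{(4/3)}^4\|\Psi_K\|_{(4)}^4\le M^4\operatorname{rank}(A)\,\frac{2\cdot4^\ell}{\min\{K,m^D\}}.\qquad∎$$

### C.2 Selecting states with a small vocabulary

Let $n\ge4k$ and $m=\lfloor n/(4k)\rfloor$. Split the states into $2k$ blocks, each of size at least $2m$. Write $(j,i)$ for the $i$-th state of block $j$.

**Lemma 3.** *Let $V\ge6k+3$, $0<\theta<1/2$ and $0<\zeta\le\kappa$. There is a unigram mixture with two words $+$ and $-$, each emitted with probability at least $\theta/2$ by every state, with the following property. For every $(i_1,\dots,i_{2k})\in[2m]^{2k}$, there is a prompt $x$ of length $O(n^4\log(\kappa n/\zeta))$ such that all $r\in[1,\kappa]^n$ satisfy*

$$\left|\ln\frac{P_r(+\mid x)}{P_r(-\mid x)}-\ln\frac{(1-\theta)\bar u+\theta\bar u'}{\theta\bar u+(1-\theta)\bar u'}\right|\le\zeta .$$

*Here $\bar u$ and $\bar u'$ are the averages of $r_{(j,i_j)}$ over $j\le k$ and $j>k$, respectively.*

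*Proof.* Give block $j$ three words $o_{j1},o_{j2},o_{j3}$, and put $\mu=1/(60k)$. State $(j,i)$ emits its own block's words with probabilities

$$\mu e^{-1/n^2},\qquad\mu e^{2i/n^2},\qquad\mu e^{-i^2/n^2}.$$

It emits each word of another block with probability $\mu$. These $6k$ probabilities are each at most $2\mu$, so they total at most $1/5$.

The state emits $(+,-)$ with probabilities $(\frac{1-\theta}2,\frac\theta2)$ if $j\le k$, and $(\frac\theta2,\frac{1-\theta}2)$ otherwise. The remaining mass is spread evenly over the other words.

Let $J=\lceil n^2\ln(\kappa n/\zeta)\rceil$. For every $j$, put $Ji_j^2$, $Ji_j$ and $J$ copies of $o_{j1}$, $o_{j2}$ and $o_{j3}$ in $x$. The length is at most $6kJ(2m)^2\le2Jn^2$, and

$$L_{(j,i)}(x)=\mu^{|x|}\exp\big(-J(i-i_j)^2/n^2\big).$$

The exponential equals $1$ for a selected state and is at most $\zeta/(\kappa n)$ for any other. Therefore

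$$2\mu^{-|x|}\sum_sr_sL_s(x{+})=k\big((1-\theta)\bar u+\theta\bar u'\big)+e_+,\qquad0\le e_+\le\zeta.$$

The analogous identity holds for $-$. Both main terms are at least $1$, so each error increases the corresponding logarithm by an amount in $[0,\zeta]$. ∎

To obtain the matrix of Lemma 2, relabel the first $2m$ states of block $j$ as $(j,t,w)$, with $t\in[m]$ and $w\in\{0,1\}$. A row $y$ becomes the style

$$r_{(j,t,w)}=1+(\kappa-1)(y_{j,t}\oplus w),\tag{9}$$

with weight $1$ on all other states. A column $\xi$ becomes the prompt selecting the states $(j,t_j,w_j)$. With $z=z(y,\xi)$,

$$\bar u=1+\frac{\kappa-1}k\sum_{j\le k}z_j,\qquad\bar u'=1+\frac{\kappa-1}k\sum_{j>k}z_j.$$

### C.3 Preserving the threshold

**Lemma 4.** *For $D\ge1$, the function $g(z)=\ln\bar u-\ln\bar u'$ has uniform distance at least $2E_{D-1}-\kappa^2/(4k)$ from every polynomial of degree less than $D$.*

*Proof.* By duality in $C[1,\kappa]$, some signed measure of total variation norm $1$ annihilates the polynomials of degree less than $D$ and integrates $\ln$ to $E_{D-1}$. It annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for probability measures $\nu_\pm$.

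Define a law $Z_\pm$ on $\{0,1\}^k$ by drawing $u\sim\nu_\pm$ and then $k$ independent bits of mean $(u-1)/(\kappa-1)$. The two laws agree on monomials of degree less than $D$. So do the product laws $Z_+\times Z_-$ and $Z_-\times Z_+$.

Given $u$, the average weight $\bar u$ has mean $u$ and variance at most $\kappa^2/(4k)$. Since $|\ln''|\le1$ on $[1,\kappa]$,

$$\big|\mathbb E[\ln\bar u\mid u]-\ln u\big|\le\kappa^2/(8k).$$

The expectations of $g$ under the two product laws thus differ by at least $4E_{D-1}-\kappa^2/(2k)$. A polynomial with equal expectations under both must differ from $g$ somewhere by at least half of this. ∎

**Completing the proof.** Since $\varepsilon<\ln\kappa=2E_0$, we have $D\ge1$. Set

$$G=2E_{D-1}-\varepsilon>0,\qquad k=\lceil\kappa^2/G\rceil,\qquad\theta=\frac G{8\kappa},\qquad\zeta=\frac G4.$$

Note that $\varepsilon+G\le\ln\kappa$. Use the mixture of Lemma 3, with $V_0=6k+3$ and $n_0=4k$.

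The logarithm is $1$-Lipschitz on $[1,\kappa]$. Hence the true log-odds of $+$ against $-$ are within $\zeta+2\theta\kappa=G/2$ of $g$. The log-odds matrix $A$ of an $\varepsilon$-accurate system is therefore within $\eta=\varepsilon+G/2$ of $g$, and $|A|\le M=2\ln\kappa$.

By Lemma 4, the hypothesis of Lemma 2 holds with $\gamma=G/4$ and $\ell=2k$. Take the styles given by Lemma 2(ii), which do not depend on the system. Then (5) and $m\ge n/(8k)$ give

$$\min\{d,b+1\}\ge\frac{1}{2\cdot16^k}\left(\frac G{8\ln\kappa}\right)^4\min\Big\{K,\Big(\frac n{8k}\Big)^D\Big\}.\qquad∎$$

## D Proof of Theorem 3(b)

A small KL divergence allows very large logits on rare inputs, so the boundedness needed in Lemma 2 is unavailable. The next lemma removes those inputs by a single linear map.

**Lemma 5.** *Let $\mathcal U$ be a space of functions on $\{0,1\}^n$ of dimension at most $R$, where $R\ge1$. Let $0<\gamma\le1$ and $\tau=\ln(8R/\gamma)$. There is a linear map $\Lambda$ from $\mathcal U$ to $\operatorname{span}\{\chi_S:|S|=D\}$ such that:*

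*(i) $\|\Lambda f\|_2\le e\,\tau^{D/2}\|f\|_1$ for all $f\in\mathcal U$.*

*(ii) If $f\in\mathcal U$, $\|F\|_\infty\le2$ and $\|f-F\|_1\le\gamma/4$, then $|\widehat{\Lambda f}(S)-\hat F(S)|\le\gamma/2$ whenever $|S|=D$.*

*Proof.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(g_i)$ of $(\mathcal U,\|\cdot\|_1)$, and put $H=\sum_i|g_i|$. Then $\mathbb EH\le R$, and $|f|\le\|f\|_1H$ pointwise for all $f\in\mathcal U$.

Let $Y=\{H\le e^\tau\}$, so that $\Pr[Y^c]\le\gamma/8$. Define $\Lambda f$ as the degree-$D$ Fourier part of $\mathbf 1_Yf$. Claim (ii) follows from

$$\|\mathbf 1_Yf-F\|_1\le\gamma/4+2\Pr[Y^c]\le\gamma/2.$$

For (i), let $\tau'$ be the conjugate exponent of $\tau>2$. Interpolation gives

$$\|\mathbf 1_Yf\|_{\tau'}\le\|f\|_1^{1-1/\tau}\big(e^\tau\|f\|_1\big)^{1/\tau}=e\|f\|_1.$$

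Bonami's inequality states that $\|g\|_\tau\le(\tau-1)^{D/2}\|g\|_2$ for $g$ of degree at most $D$ and $\tau\ge2$ (O'Donnell, 2014, Chapter 9). Thus

$$\|\Lambda f\|_2^2=\mathbb E[\Lambda f\cdot\mathbf 1_Yf]\le\tau^{D/2}\|\Lambda f\|_2\cdot e\|f\|_1.\qquad∎$$

**The mixture.** States and words are both indexed by $[n]$. Put $\omega=\gamma/(24n^2)$ and $\mu=1/(n-1+\omega)$. State $s$ emits word $s$ with probability $\mu\omega$ and every other word with probability $\mu$.

Write styles as $r=\mathbf 1+\sigma y$ with $y\in\{0,1\}^n$, and put $r(S)=\sum_{s\in S}r_s$. Let $\mathcal M(x)$ be the set of words missing from $x$. Fix $\lfloor n/2\rfloor$ disjoint pairs of words $(v_i,v_i')$, and let $A_i(x,y)$ be the system's log-odds for pair $i$. Put $\delta=\gamma^2/(10^6D)$.

**Step 1: Sampled text often has exactly $D+1$ missing words.** Let $\mathcal X$ consist of the prefixes with $|x|<L$ and $|\mathcal M(x)|=D+1$. We claim that

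$$\sum_{x\in\mathcal X}P_{\mathbf 1}(x)\ge\frac n{32D}.\tag{10}$$

Given the state, all words but one have probability at least $1/n$ per step. After $\lceil n\ln(2n)\rceil$ steps, at most one word is missing with probability at least $1/2$. The number of missing words falls by at most one per step, so on that event it has passed through $D+1$.

From its first visit to $D+1$, the count falls with probability at most $(D+1)/(n-1)$ per step. With conditional probability at least $1/2$, it therefore stays for $\lfloor(n-1)/(2D+2)\rfloor$ more steps. This produces at least $(n-1)/(2D+2)\ge n/(8D)$ prefixes in $\mathcal X$, which proves (10).

**Step 2: Many missing sets have an accurate prefix.** Let $\mathrm{kl}_i(x,y)$ be the divergence between the true and steered next-word laws, both conditioned on pair $i$.

Every state gives each pair probability at least $1/n$. By the chain rule, the next-word divergence is at least $\frac1n\sum_i\mathrm{kl}_i$. Also, $P_r(x)\ge P_{\mathbf 1}(x)/2$ by (2). Consequently,

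$$\delta\ge\frac1{2n}\sum_{x\in\mathcal X}P_{\mathbf 1}(x)\sum_i\mathbb E_y\mathrm{kl}_i(x,y).$$

By symmetry, every $(D+1)$-set receives the same share of the sum in (10). Markov's inequality shows that at least half of these sets $\mathcal M$ have a prefix $x$ with $\mathcal M(x)=\mathcal M$ and

$$\sum_i\mathbb E_y\mathrm{kl}_i(x,y)\le128D\delta.\tag{11}$$

Call $\mathcal M$ **useful** if it has such a prefix and contains exactly one word of some pair. A random element of a random $\mathcal M$ is unpaired with probability at most $1/n$. Its partner lies in $\mathcal M$ with probability at most $D/(n-1)$. These probabilities sum to at most $1/4$ because $n\ge9D$. So at least a quarter of all $(D+1)$-sets are useful.

**Step 3: From divergence to logits.** Fix a useful $\mathcal M$ and a prefix $x$ satisfying (11). For each word $v$,

$$\mu^{-|x|-1}\sum_sr_sL_s(xv)\in\big[r(\mathcal M\setminus\{v\}),\ r(\mathcal M\setminus\{v\})+2n\omega\big],$$

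and $r(\mathcal M\setminus\{v\})\ge1$. The true log-odds $A_i^*(y)$ of pair $i$ are therefore within $2n\omega=\gamma/(12n)$ of

$$F_i(y)=\ln r(\mathcal M\setminus\{v_i\})-\ln r(\mathcal M\setminus\{v_i'\}).$$

We have $|F_i|\le\ln3$, so $|A_i^*|\le1.2$. At most $D+1$ of the functions $F_i$ are nonzero.

Let $\Delta_i=A_i(x,\cdot)-A_i^*$. The binary divergence $\mathrm{kl}_i$ is the Bregman divergence of $a\mapsto\ln(1+e^a)$, whose second derivative is at least $1/12$ on $[-2.2,2.2]$. Thus $\mathrm{kl}_i\ge\Delta_i^2/24$ when $|\Delta_i|\le1$. By convexity, $\mathrm{kl}_i\ge|\Delta_i|/24$ otherwise.

In both cases $\mathrm{kl}_i\ge\varphi(|\Delta_i|)/24$, where $\varphi(t)=t^2/(1+t)$ is convex and increasing on $[0,\infty)$. Jensen's inequality and (11) give

$$\sum_i\varphi(\|\Delta_i\|_1)\le3072D\delta<\varphi(1).$$

Each $\|\Delta_i\|_1$ is therefore below $1$, and $\sum_i\|\Delta_i\|_1^2\le6144D\delta\le(\gamma/12)^2$. By the triangle inequality,

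$$\Big(\sum_i\|A_i(x,\cdot)-F_i\|_1^2\Big)^{1/2}\le\frac\gamma4,\qquad\Big(\sum_i\|A_i(x,\cdot)\|_1^2\Big)^{1/2}\le\sqrt{D+1}\,\ln3+\frac\gamma4\le2\sqrt D.\tag{12}$$

**Step 4: A large Fourier coefficient.** Choose a pair $i$ with exactly one word $v$ in $\mathcal M$, and put $S=\mathcal M\setminus\{v\}$. Then

$$F_i=\pm\int_0^{r_v}\frac{da}{r(S)+a}.$$

For $a\ge0$, a finite difference calculation gives

$$\mathbb E_y\frac{\chi_S(y)}{r(S)+a}=2^{-D}\sum_{j=0}^D\binom Dj\frac{(-1)^j}{D+a+\sigma j}=\frac{2^{-D}D!\,\sigma^D}{\prod_{j=0}^D(D+a+\sigma j)}>0.$$

The upper limit $r_v$ is at least $1$ and is independent of $y|_S$. Using $D!\ge(D/e)^D$ and $2D+1\le3D\le3^D$, we obtain

$$|\hat F_i(S)|\ge\frac{2^{-D}D!\,\sigma^D}{(2D+1)^{D+1}}\ge\Big(\frac\sigma{18e}\Big)^D\ge\gamma.\tag{13}$$

At most two useful sets produce the same label $(i,S)$. There are thus at least $\frac18\binom n{D+1}$ distinct labels.

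**Step 5: Counting dimensions.** By (5), the space $\mathcal U_i=\operatorname{span}_x A_i(x,\cdot)$ has dimension at most $R$. Apply Lemma 5 to obtain maps $\Lambda_i$, and consider the vectors

$$\mathbf a(x)=\big(\Lambda_iA_i(x,\cdot)\big)_i .$$

They lie in a Hilbert space with an orthonormal basis indexed by the labels $(i,S)$. Let $\mathcal W$ be their span. Since $\mathbf a(x)$ is linear in $\mathbf c(x)$, we have $\dim\mathcal W\le d$. Also, $\dim\mathcal W\le\sum_i\dim\mathcal U_i\le n(b+1)$.

For the prefix of a useful set, Lemma 5(i) and (12) give $\|\mathbf a(x)\|^2\le4e^2D\tau^D$. By Lemma 5(ii), (12) and (13), its coordinate at the corresponding label has magnitude at least $\gamma/2$. The projection of that basis vector onto $\mathcal W$ therefore has squared norm at least $\gamma^2/(16e^2D\tau^D)$.

The squared projections of an orthonormal basis sum to $\dim\mathcal W$. Hence

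$$\min\{d,n(b+1)\}\ge\dim\mathcal W\ge\frac{\gamma^2\binom n{D+1}}{128e^2D\tau^D},$$

and $128e^2<1000$.

Finally, fix $\sigma$ and $D$. If $R>n^{D+1}$, both asymptotic claims are immediate. Otherwise $\tau=O(\log n)$, and they follow from the last display. ∎

## E Proof of Theorem 4(b)

We use the Ehlich–Zeller and Rivlin–Cheney inequality in the form given by Nisan and Szegedy (1994). Suppose a real polynomial $p$ satisfies $\beta_1\le p(i)\le\beta_2$ for $i=0,\dots,k$, and $|p'|\ge\alpha>0$ somewhere on $[0,k]$. Then

$$\deg p\ge\sqrt{\frac{\alpha k}{\alpha+\beta_2-\beta_1}}.$$

Apply Lemma 3 with $\theta=1/4$ and $\zeta=0.01$. Use (9) on the first $k$ blocks only. In each remaining block, use weight $1$ and select the first state. The true log-odds are then within $0.01$ of

$$g(z)=\ln\frac{3\bar u+1}{\bar u+3},\qquad z\in\{0,1\}^k.$$

We have $g(0)=0$. For $z\ne0$, the inequality $k\le\kappa-1$ gives $\bar u\ge2$, so $\ln1.4\le g(z)\le\ln3$.

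The words $+$ and $-$ each have probability at least $1/8$. Total variation error $1/200$ changes their log-odds by at most $\ln(1.04/0.96)<0.09$. The system's matrix is therefore admissible with $\eta=0.1$ and $M=1.2$.

Suppose a polynomial is within $0.11$ of $g$. Averaging over permutations of $z$ gives a univariate polynomial $p$ in $\sum_jz_j$, of no larger degree. Its values at $0,\dots,k$ lie in $[-0.11,1.21]$, and $p(1)-p(0)\ge\ln1.4-0.22>0.11$. Its degree is therefore at least $\sqrt{0.11k/1.43}=\sqrt{k/13}$.

Apply Lemma 2(i) with $\gamma=0.01$ and $D=\lceil\sqrt{k/13}\rceil$, followed by (5). ∎

## F Validity of Assumptions

Every unigram mixture satisfies Assumption 1 of Han et al. (2024). Represent state $s$ by the $s$-th standard basis vector $\phi_s\in\mathbb R^n$, and treat all coordinates as condition coordinates. The transition probabilities are then $\phi_s^\top\phi_{s'}$, as their model requires. Moreover:

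1. $\sum_s\phi_{s,i}^2=1$ for every $i$.
2. $\sum_s\phi_{s,i}\phi_{s,j}=0$ for $i\ne j$.
3. $\sum_s\phi_{s,i}\phi_{s,j}\phi_{s,k}=0$ unless $i=j=k$.

The uniform base prior has no zero coordinate, and styles change only condition coordinates.

The conclusion of their linear-output theorem can also be checked directly on these mixtures. Take $\mathbf c(x)=(\pi_sL_s(x)/P_{\mathbf 1}(x))_s$, $\mathbf e_v=(L_s(v))_s$ and $I+W_r=\operatorname{diag}(r)$. Then

$$\mathbf c(x)^\top(I+W_r)\mathbf e_v\ \propto\ P_r(v\mid x)$$

exactly, with width $n$ and at most $n$ basic steers. On these examples, any cost beyond $n$ is due to the softmax.
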